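# Randomized Response Schemes, Known Populations and the Price of a Conjunction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aldà and Simon call a private randomized response scheme useful if it answers counting queries on databases whose positive and negative records are drawn uniformly at random. We study query classes that have a useful scheme for *every* distribution ("population") of the records, where the scheme may depend on the population. A single conjunction can destroy this property. Fix the privacy parameter at 1 and a universe of $M$ records. Among the classes for which $s$ users suffice for weak usefulness under every population, the largest number of users needed for conjunctions of two queries is $M^{1-\Theta(1/\sqrt s)}$. This holds for all $s$ between an absolute constant and $(\ln M/\ln\ln M)^2$. For comparison, $O(M)$ users suffice for any class.

Our probabilistic construction also limits possible extensions of both theorems of Aldà and Simon. Its error-free average margin is at most $M^{-1/2+O(1/\sqrt s)}$, and a sequentially interactive, locally private algorithm needs $M^{1-O(1/\sqrt s)}$ users to learn it when the population is unknown.

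**Keywords:** Local Privacy; Margin Complexity; SQ-learning; Closure Properties

## 1. INTRODUCTION

An analyst who can count the records with property $f$ and those with property $g$ will soon want to count the records with both. For randomized response schemes that must be accurate on all databases, this causes little trouble. Their sample size is governed by an approximate factorization norm [9], and factorizations can be multiplied.

Aldà and Simon [1] introduced an average-case notion of accuracy. Positive and negative records are drawn uniformly from the two sides of the query, and only their proportion is unknown. A *strongly useful* scheme estimates this proportion, and a *weakly useful* scheme tells proportion 0 from proportion 1. Two results are shown in [1]:

- Weak usefulness requires weak SQ-learnability under the uniform distribution.
- A large average margin yields strong usefulness, provided that the class is balanced or the margin is achieved by an error-free arrangement.

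For one fixed distribution, usefulness is easily lost in a conjunction. Let a record consist of a bit $x_0$ and a string $x$, and let $\chi$ range over the nonconstant parities of $x$. The queries $\chi\vee x_0$ and $\chi\vee\neg x_0$ can be answered from a noisy copy of $x_0$. Their conjunction is $\chi$, and parities have no weakly useful scheme [8]. In this example, however, the difficulty was present from the start: on the sub-population $x_0=0$, the first query already is a parity.

We therefore demand a useful scheme for every known population. All applications in [1] meet this demand. We show that the conjunctions of two queries from such a class can still be almost as hard as an arbitrary class. We also prove a converse, so that the worst case is determined up to the constant in the exponent $1-\Theta(1/\sqrt s)$.

It is natural to hope that usefulness for every population would have a clean characterization along the lines of [1]. One candidate is the error-free margin condition. Another is distribution-free SQ-learnability. Our example violates both by an almost maximal amount.

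## 2. DEFINITIONS, FACTS, AND MAIN RESULTS

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the spectral norm of a matrix. The standard basis vectors are $\mathbf e_x$. All constants, including those in $O(\cdot)$, are absolute.

### 2.1 Private Data Analysis

Let $\mathcal X$ be a universe of $M\ge3$ records. A *query* $f:\mathcal X\to\{0,1\}$ is identified with the set $f^{-1}(1)$. Every class $\mathcal F$ is assumed to contain a nonconstant query. The class of conjunctions of $t$ members of $\mathcal F$, with repetitions allowed, is denoted by $\mathcal F^{\wedge t}$.

A *population* is a distribution $\mu$ on $\mathcal X$, and $U$ is the uniform one. A query $f$ is *proper* for $\mu$ if $0<\mu(f)<1$. In this case $\mu_{f,b}$ denotes $\mu$ conditioned on $f(x)=b$. Queries that are not proper are disregarded, as are populations without a proper query. An *$(f,\omega,n)$-random database* consists of $\omega n$ records drawn from $\mu_{f,1}$ and $(1-\omega)n$ records drawn from $\mu_{f,0}$, all independently. The setting of [1] is $\mu=U$.

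**Definition 1** ([8]). A random map $Z$ on $\mathcal X$ is *$\varepsilon$-private* if $\Pr[Z(x)\in S]\le e^\varepsilon\Pr[Z(x')\in S]$ for all $x,x'$ and all measurable $S$. The associated *randomized response scheme* applies $Z$ independently to each user's record.

**Definition 2.** Let $n_\varepsilon(\mathcal F,\mu)$ be the least $n$ for which some $\varepsilon$-private scheme is *weakly useful* in the following sense. For each proper $f\in\mathcal F$ there is a test which, for both $\omega=0$ and $\omega=1$, recovers $\omega$ with probability at least $2/3$ from the output of the scheme on an $(f,\omega,n)$-random database. Put
$$n^*(\mathcal F)=\sup_\mu n_1(\mathcal F,\mu).$$
A scheme is *strongly useful with sample size $n(\alpha,\beta)$* if, for $0<\alpha,\beta\le1/2$, all $n\ge n(\alpha,\beta)$ and each proper $f$, there is an estimator which, for every $\omega$, is within $\alpha$ of $\omega$ with probability at least $1-\beta$.

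The map $Z$ may depend on $\mathcal F$ and $\mu$, but not on $f$.

### 2.2 Prerequisites from Learning Theory and Probability

An *embedding* is a family $u=(u_x)_{x\in\mathcal X}$ of Euclidean vectors of norm at most 1. For $v\in\mathbb R^{\mathcal X}$ let $u[v]=\sum_xv(x)u_x$. We use the same notation for real-valued functions on $\mathcal X$. The *gap* of a proper query is
$$\Gamma_\mu(f|u)=\|u[\mu_{f,1}]-u[\mu_{f,0}]\|,$$
and we set
$$\gamma_\mu(\mathcal F)=\max_u\min_{f}\Gamma_\mu(f|u),\qquad \gamma^*(\mathcal F)=\inf_\mu\gamma_\mu(\mathcal F).$$
Here $\gamma_U$ is twice the best value of the parameter $\tilde\gamma_{min}$ of [1]. Adding one coordinate makes all $u_x$ unit vectors and decreases no gap. We use three further observations.

- **(G1)** We have $\|u[\mu_{f,b}]-u[\mu]\|=\mu(f^{-1}(1-b))\cdot\Gamma_\mu(f|u)\le\Gamma_\mu(f|u)$.
- **(G2)** The *identity embedding* $u_x=\mathbf e_x$ has squared gap $\|\mu_{f,0}\|^2+\|\mu_{f,1}\|^2\ge\|\mu\|^2\ge1/M$.
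- **(G3)** Concatenating $j$ embeddings and scaling by $1/\sqrt j$ gives each query at least $1/\sqrt j$ times the largest of its $j$ gaps.

The next lemma combines standard arguments [1, 7, 9]. Its proof is included in Section A.

**Lemma 1.** *Let $0<\varepsilon\le1$ and $\gamma=\gamma_\mu(\mathcal F)$.*

1. *For every $\varepsilon$-private $Z$ there is an embedding $u$ such that $\mathrm{KL}(Z(P)\,\|\,Z(Q))\le9\varepsilon^2\|u[P]-u[Q]\|^2$ for all distributions $P,Q$.*
2. *$n_\varepsilon(\mathcal F,\mu)\ge1/(41\varepsilon^2\gamma^2)$.*
3. *Some $\varepsilon$-private scheme is strongly useful with sample size $O(\ln(2/\beta)/(\alpha\varepsilon\gamma)^2)$.*

In particular, $n^*(\mathcal F)=\Theta(\gamma^*(\mathcal F)^{-2})$, which is always $O(M)$.

An *error-free arrangement* consists of unit vectors $u_x,v_f$ with $(2f(x)-1)\langle u_x,v_f\rangle\ge0$ for all $x,f$. As in [1], the *error-free average margin* $\bar\gamma^{ef}_{min}(\mathcal F)$ is the maximum of $\min_f\frac1M\sum_x|\langle u_x,v_f\rangle|$ over these arrangements. The choice $u_x=\mathbf e_x$ shows that it is at least $M^{-1/2}$.

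A *local learner* has $n$ users, each holding an independent example $(x,f(x))$ with $x\sim\mu$. Each user speaks once, through an $\varepsilon$-private map that may depend on the earlier messages. The learner is *distribution-free* if, for all $f\in\mathcal F$ and all $\mu$, both unknown, it returns with probability at least $2/3$ a hypothesis of error at most $1/4$.

We also need the following textbook facts.

**Lemma 2** ([4, 6, 19]). *There are constants $c_0,C_0>0$ with the following properties, where $g$ is a standard Gaussian vector in $\mathbb R^d$ and $z>0$.*

1. *If $\Psi$ is $\kappa$-Lipschitz, then $\Pr[\Psi(g)\le\mathbb E\Psi(g)-z]\le e^{-z^2/(2\kappa^2)}$.*
2. *(Sudakov) If $b_1,\dots,b_L$ have pairwise distances at least $1/3$, then $\mathbb E\max_i\langle g,b_i\rangle\ge c_0\sqrt{\ln L}$.*
3. *A standard Gaussian $(d\times r)$-matrix has norm above $\sqrt d+\sqrt r+z$ with probability at most $e^{-z^2/2}$. Moreover, $\Pr[\|g\|\le\sqrt d/2]\le e^{-d/4}$.*
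4. *An $(M\times M)$-matrix with independent mean-zero entries in $[-1,1]$ has norm at most $C_0\sqrt M$ with probability at least $1-2e^{-M}$.*

### 2.3 Outline of the Main Results

**Theorem 1.** *There are constants $r_0,C$ such that, for all integers $r,M$ with $r_0\le r\le\ln M/\ln\ln M$, some class $\mathcal F$ of at most $2M$ queries over $M$ records satisfies the following for all $0<\varepsilon\le1$.*

1. *$\gamma^*(\mathcal F)\ge1/(300r)$. Hence every population has a strongly useful $\varepsilon$-private scheme with sample size $O(r^2\ln(2/\beta)/(\alpha\varepsilon)^2)$.*
2. *$n_\varepsilon(\mathcal F^{\wedge2},U)\ge M^{1-C/r}/\varepsilon^2$.*

This is proved in Sections 3 and 4. Section 5 contains the converse.

**Theorem 2.** *There are constants $c,C>0$ such that, for every class $\mathcal F$ over $M$ records with $n^*(\mathcal F)\le s$ and every $t\ge1$, the following holds.*

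1. *For each population $\mu$ and $0<p\le1/2$, the class $\mathcal H=\{h\in\mathcal F^{\wedge t}:p\le\mu(h)\le1-p\}$ satisfies $n_1(\mathcal H,\mu)\le(t/p)^{C\sqrt s}$.*
2. *$n^*(\mathcal F^{\wedge t})\le CtM^{1-c/\sqrt s}$.*

**Corollary 1.** *There is a constant $s_0$ such that, for $s_0\le s\le(\ln M/\ln\ln M)^2$,*
$$\max\{n^*(\mathcal F^{\wedge2}):n^*(\mathcal F)\le s\}=M^{1-\Theta(1/\sqrt s)}.$$

*Proof.* For the lower bound, let $r$ in Theorem 1 be a small constant multiple of $\sqrt s$. For the upper bound, use Theorem 2. Its leading constant is absorbed because $M^{1/\sqrt s}\ge\ln M$ is large when $s_0$ is large. □

The last result is proved in Section 6.

**Theorem 3.** *The class and the constants in Theorem 1 can be chosen so that, in addition:*

1. *$\bar\gamma^{ef}_{min}(\mathcal F)\le M^{-1/2+C/r}$.*
2. *For $0<\varepsilon\le1$, every distribution-free local learner for $\mathcal F$ needs at least $M^{1-C/r}/\varepsilon^2$ users. An SQ-learner [14] with tolerance $\xi$ and the same guarantee needs at least $\xi^2M^{1-C/r}$ queries.*

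For constant $r$, the sample size in part 1 of Theorem 1 is independent of $M$. For $M=2^k$ and the largest admissible $r$, we obtain classes over $\{0,1\}^k$ with $n^*=O(k^2)$. Their conjunctions need $2^k/k^{O(1)}$ users, and their error-free average margin is at most $k^{O(1)}2^{-k/2}$. Both values are within a factor $k^{O(1)}$ of the worst possible for any class.

### 2.4 Comparison to Prior Work

We know of no earlier bounds on how $n^*$ behaves under conjunction. The closest results are the following.

- Ben-David, Eiron and Simon [2] and Sherstov [18] use matrices without large all-one submatrices to separate VC-dimension and SQ-dimension from margin and dimension complexity. Feldman [11], answering a question from [13], shows that lines over $\mathbb F_p$ are SQ-learnable under each fixed distribution but not distribution-free. In these examples sparsity helps, because a rare predicate is well approximated by a constant. For usefulness it does not help, because one conditions on the predicate. Lines, for instance, need $\Omega(p)$ users under $U$: their incidence matrix has second singular value $\sqrt p$, so the argument of Lemma 5 applies. Theorem 3 obtains such separations under the stronger hypothesis that $n^*$ is bounded.
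- The error-free average margin under a worst-case distribution is studied by Hatami et al. [12]. Bun and Juvekar [5] use it to show that a conjunction can raise the sign rank from $\Theta(d)$ to $2^{\Theta(d)}$, for matrices of size $2^{\Theta(d^2)}$. Patel [17] separates distribution-free SQ-learning from dimension complexity. These results concern other parameters. For $n^*$, the jump is from a constant to a power of $M$ arbitrarily close to 1.

Inner-product threshold graphs without large independent sets go back at least to Bollobás and Erdős [3]. Inequality (2) below is from compressed sensing [16]. The reweighting process in Section 5 is in the spirit of stochastic localization [10] and martingale boosting [15].

## 3. THE CONSTRUCTION

Let $\mathcal Y$ be an index set of size $M$. For a bipartite graph $G\subseteq\mathcal X\times\mathcal Y$, write $G_y=\{x:(x,y)\in G\}$ and $G(S,T)=|G\cap(S\times T)|$.

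We imitate the example from the introduction. A sparse random graph $R$ replaces the parities, and two disjoint geometric graphs $G^+,G^-$ replace the literals $x_0,\neg x_0$. The geometric graphs will have no large empty rectangles. A population can then expose $R$ only in places where $R$ is sparse enough to be harmless.

Let $C_1=\max\{2,(32/c_0)^2\}$ and
$$K=M^{1/r},\quad L=\lceil K^{C_1}\rceil,\quad m_0=rL,\quad m=m_0^3,\quad q=m^{-8},\quad\delta=\frac{2C_0}{q\sqrt M}.$$
A large $r_0$ forces $M$ to be large, and then $r\le\ln M\le K$. Thus $1/q=K^{O(1)}$ and $\delta\le M^{-1/2+O(1/r)}$. Constant factors can be absorbed in $K^{O(1)}$. For sufficiently large $r_0$,
$$m_0\ge5\ln M,\quad m\ge200r,\quad m^r\ge M,\quad M^{-1/4}\le q\le\tfrac13,\quad\delta\le\tfrac1{10}.\tag{1}$$

**Lemma 3.** *There are vectors $(a_x)_{x\in\mathcal X}$ and $(b_y)_{y\in\mathcal Y}$ with the following properties.*

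1. *Any $r$ of the $a_x$ form a matrix of norm at most 1, and so do any $r$ of the $b_y$.*
2. *Both graphs $H^\pm=\{(x,y):\pm\langle a_x,b_y\rangle\ge4/r\}$ have an edge in every rectangle $S\times T$ with $|S|=|T|=m_0$.*

*Proof.* Let $d=\lceil12r\ln M\rceil$. Put $a_x=g_x/(2\sqrt d)$ and $b_y=g'_y/(2\sqrt d)$, where the $g_x,g'_y$ are independent standard Gaussian vectors in $\mathbb R^d$. Since $(\sqrt d-\sqrt r)^2/2\ge d/4$, Lemma 2(3) shows that property 1 fails with probability at most $2M^re^{-d/4}\le2M^{-2r}$. It also shows that the $b_y$ have pairwise distances at least $1/3$, except with probability $M^{2-3r}$.

Fix vectors $b_y$ with both of these properties. Given $T$ of size $m_0$, split it into sets $T_1,\dots,T_r$ of size $L$, and define
$$\Psi(g)=\frac1r\sum_{i=1}^r\max_{y\in T_i}\langle g,b_y\rangle.$$
This is a maximum of linear forms, each given by an average of $r$ distinct vectors $b_y$. Such averages have norm at most $1/\sqrt r$, so $\Psi$ is $(1/\sqrt r)$-Lipschitz. Sudakov's inequality gives
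$$\mathbb E\Psi\ge c_0\sqrt{\ln L}\ge32\sqrt{\ln M/r}.$$
If $x$ has no $H^\pm$-neighbor in $T$, then
$$\Psi(\pm g_x)<8\sqrt d/r<29\sqrt{\ln M/r}.$$
By Lemma 2(1), this has probability at most $M^{-9/2}$, independently for different $x$. Hence property 2 fails with probability at most $2M^{2m_0}M^{-9m_0/2}$. The failure probabilities sum to less than 1. □

Fix such vectors. They have norm at most 1, and
$$\|a[v]\|\le\|v\|+\|v\|_1/\sqrt r\qquad\text{for all }v\in\mathbb R^{\mathcal X}.\tag{2}$$
To see this, sort the entries of $v$ by decreasing absolute value and cut them into blocks $v^1,v^2,\dots$ of length $r$. Then $\|a[v^j]\|\le\|v^j\|$ and $\|v^{j+1}\|\le\|v^j\|_1/\sqrt r$.

Now obtain $G^\pm$ from $H^\pm$ by keeping each edge with probability $1/2$. Let $R$ contain each pair $(x,y)$ with probability $q$. All choices are independent. Define
$$f_y^\pm=G_y^\pm\cup R_y,\qquad\mathcal F=\{f_y^+,f_y^-:y\in\mathcal Y\}.$$
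Since $H^+$ and $H^-$ are disjoint,
$$f_y^+\wedge f_y^-=R_y.\tag{3}$$

Call a nonnegative $(\mathcal X\times\mathcal Y)$-matrix $W$ *flat* if its column sums lie in $[M/2,3M/2]$ and $\|W-\mathbf 1\|\le\delta M/2$, where $\mathbf 1$ is the all-ones matrix. Consider
$$W^R_{xy}=\frac{\mathbf 1[(x,y)\in R]}{q},\qquad W^b_{xy}=\frac{\mathbf 1[f_y^+(x)=b]}{\Pr[f_y^+(x)=b]}\quad(b=0,1),$$
where the probability refers to the choice of $G^+$ and $R$.

**Lemma 4.** *With positive probability, all of the following statements hold.*

1. *$G^\pm(S,T)\ge|S||T|/m^2$ whenever $|S|,|T|\ge m$.*
2. *$R(S,T)\le|S||T|/m^4+r(|S|+|T|)$ for all $S,T$.*
3. *The matrices $W^R,W^0,W^1$ are flat.*

*Proof.* An $(m\times m)$-rectangle splits into $m_0m$ rectangles of side $m_0$. It therefore contains at least $m_0m$ edges of $H^\pm$. All of them are deleted with probability at most $2^{-m_0m}\le M^{-3m}$. So, except with probability $2M^{-m}$, both $G^+$ and $G^-$ meet every $(m\times m)$-rectangle. Averaging over the $m$-subsets of $S$ and $T$ gives statement 1.

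For nonempty $S,T$, let $j$ be the right-hand side of statement 2. The Chernoff bound and (1) yield
$$\Pr[R(S,T)\ge j]\le\left(\frac{eq|S||T|}{j}\right)^j\le m^{-3j}\le M^{-3(|S|+|T|)}.$$
The sum over all $S,T$ is $O(M^{-4})$.

Finally, $\Pr[f_y^+(x)=1]$ is either $q$ or $(1+q)/2$. Each of the three matrices thus has independent entries in $[0,1/q]$ with mean 1. The norm condition follows from Lemma 2(4), applied to $q(W-\mathbf 1)$. By Hoeffding's inequality, a given column sum is out of range with probability at most $2e^{-q^2M/2}\le2e^{-\sqrt M/2}$. □

We fix graphs as in Lemma 4. For a flat matrix $W$, let $W_y$ be the distribution obtained by normalizing column $y$.

**Lemma 5.** *If $W$ is flat, then every embedding $u$ satisfies*
$$\frac1M\sum_y\|u[W_y]-u[U]\|^2\le\delta^2.$$

*Proof.* The vectors $\bar u_x=u_x-u[U]$ sum to zero, and $\sum_x\|\bar u_x\|^2\le M$. The difference $u[W_y]-u[U]$ equals $\sum_x(W_{xy}-1)\bar u_x$ divided by the sum of column $y$. The squared norms therefore add up to at most $(2/M)^2\,\|W-\mathbf 1\|^2M\le\delta^2M$. □

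## 4. PROOF OF THEOREM 1

We begin with part 2. Flatness of $W^R$ gives $0<U(R_y)\le3q/2\le1/2$, and $W^R_y$ is uniform on $R_y$. By Lemma 5 and (G1), every embedding gives some $R_y$ a gap of at most $2\delta$. By (3) and Lemma 1,
$$n_\varepsilon(\mathcal F^{\wedge2},U)\ge\frac1{164\,\varepsilon^2\delta^2}\ge\frac{M^{1-C/r}}{\varepsilon^2}.$$

For part 1, fix a population $\mu$. We treat $G=G^+$ and $f_y=f_y^+$. The other sign is handled by replacing each $b_y$ with $-b_y$. Split the support of $\mu$ into the *layers*
$$S_i=\{x:2^{-i-1}<\mu(x)\le2^{-i}\},\qquad i\ge0.$$

**Lemma 6.** *The edges $(x,y)\in R$ with $\mu(x)>0$ can be divided into dominated edges, row edges and column edges so that:*

1. *For each $y$, the records joined to $y$ by dominated edges have total mass at most $2\mu(G_y)/m$.*
2. *Each $x$ lies on at most $4r$ row edges.*
3. *Each $y$ lies on at most $4r$ column edges per layer.*

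*Proof.* Let
$$T_i=\{y:|R_y\cap S_i|>|G_y\cap S_i|/m\}.$$
Call $(x,y)\in R$ dominated if $x\in S_i$ and $y\notin T_i$. For $y\notin T_i$ we have $\mu(R_y\cap S_i)\le2\mu(G_y\cap S_i)/m$. Summing over $i$ proves statement 1.

If both $|S_i|$ and $|T_i|$ exceeded $m^4$, Lemma 4 would give
$$\frac{|S_i||T_i|}{m^3}\le\frac{G(S_i,T_i)}m<R(S_i,T_i)\le\frac{(1+2r)|S_i||T_i|}{m^4},$$
contradicting (1). So one of the two sets has at most $m^4$ elements. Lemma 4(2) now shows that
$$R(S,T)\le2r(|S|+|T|)\qquad\text{for all }S\subseteq S_i,\ T\subseteq T_i.$$
Every nonempty subgraph of $R\cap(S_i\times T_i)$ thus has a vertex of degree at most $4r$. Remove such vertices one at a time. An edge is a row edge if its endpoint in $\mathcal X$ is removed first, and a column edge otherwise. Statements 2 and 3 follow, since each $x$ belongs to only one layer. □

**Lemma 7.** *Let $\tau=1/(100r)$. There are at most four embeddings such that every proper $f_y$ has gap at least $\tau$ under one of them.*

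*Proof.* The first is the identity embedding. By (G2), it suffices on its own if $\|\mu\|\ge\tau$. Assume $\|\mu\|<\tau$. Then (2) gives $\|a[\mu]\|\le2/\sqrt r$. The set
$$Y_0=\{y:\langle a[\mu],b_y\rangle>2/r\}$$
has fewer than $r$ elements, because an average of $r$ distinct $b_y$ has norm at most $1/\sqrt r$. The other three embeddings are
$$a_x,\qquad u'_x=\frac1{\sqrt r}\sum_{y\in Y_0}f_y(x)\,\mathbf e_y,\qquad u''_x=\frac1{2\sqrt r}\sum_{y:\ (x,y)\text{ is a row edge}}\mathbf e_y.$$

Suppose that a proper $f_y$ has gap below $\tau$ under the identity embedding, $u'$ and $u''$. We show that its gap under $a$ is at least $\tau$. Write $P=\mu_{f_y,1}$. Then $\|P\|<\tau$ by (G2). Also $y\notin Y_0$, since otherwise $u'$ would give a gap of at least $1/\sqrt r$.

We bound $P(R_y)$ by considering each type of edge at $y$.

- Dominated edges contribute at most $2/m\le\tau\sqrt r$.
- Row edges contribute at most $2\tau\sqrt r$. Indeed, coordinate $y$ of $u''[P]$ is their mass divided by $2\sqrt r$, whereas coordinate $y$ of $u''[\mu_{f_y,0}]$ is zero.
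- Column edges with $P(x)>\tau/\sqrt r$ contribute at most $\|P\|^2\sqrt r/\tau\le\tau\sqrt r$.
- If there are further column edges, let $i_0$ be the smallest index of a layer containing one. Then $2^{-i_0-1}<\mu(f_y)\tau/\sqrt r$. These edges contribute at most $4r\sum_{i\ge i_0}2^{-i}/\mu(f_y)\le16\tau\sqrt r$.

Altogether, $P(R_y)\le20\tau\sqrt r\le1/5$. Let $v$ be the restriction of $P$ to $f_y\setminus G_y\subseteq R_y$. By (2), $\|a[v]\|\le21\tau$. The rest of $P$ has mass at least $4/5$ and lies on $G_y$, where $\langle a_x,b_y\rangle\ge4/r$. With (G1) we conclude that
$$\Gamma_\mu(f_y|a)\ge\langle a[P]-a[\mu],b_y\rangle\ge\frac45\cdot\frac4r-21\tau-\frac2r=\frac{0.99}r\ge\tau.\qquad\square$$

The two signs together require at most eight embeddings. By (G3), $\gamma_\mu(\mathcal F)\ge\tau/\sqrt8\ge1/(300r)$. Since $\mu$ was arbitrary, Lemma 1 completes the proof of Theorem 1.

## 5. PROOF OF THEOREM 2

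If a conjunction $h$ is contained in $f$, any reweighting that makes $f$ rare also makes $h$ rare, and so reveals something about $h$. Usefulness for every population lets us change the odds of $f$ repeatedly. The next lemma does this with one random process for all $f$.

**Lemma 8.** *Let $\gamma=\gamma^*(\mathcal F)$, let $\mu$ be a population, and let $0<p\le1/2$. There is an embedding under which every set $h$ satisfying*
$$\mu(h)\ge p\quad\text{and}\quad h\subseteq f\text{ for some }f\in\mathcal F\text{ with }\mu(f)\le1-p$$
*has gap at least $p^{504/\gamma}$.*

*Proof.* Let $\lambda=\lceil10/\gamma\rceil$ and $J=\lceil21\lambda\ln(1/p)\rceil$. Since $\gamma\le2$, we have $5\le\lambda\le12/\gamma$. Also $(3/4)^J\le p^{6\lambda}$.

*The process.* Start with $w_0\equiv1$. Given $w_j$, let $\nu$ be the population proportional to $w_j\mu$. Take an embedding by unit vectors $u_x$ that has gap at least $\gamma$ for all proper members of $\mathcal F$ under $\nu$. Draw a fresh standard Gaussian vector $g$, and set
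$$\phi(x)=\operatorname{sign}\langle g,u_x\rangle,\qquad w_{j+1}(x)=w_j(x)\bigl(1+\phi(x)/2\bigr).$$
We have $2^{-j}\le w_j\le(3/2)^j$, so all these populations have the same support. The process depends on neither $f$ nor $h$.

*A potential.* Fix $f$ and $h$ as in the lemma. Define
$$N_j=\sum_{x\in f}w_j(x)\mu(x),\qquad O_j=\frac1{N_j}\sum_{x\notin f}w_j(x)\mu(x),\qquad\Phi_j=N_jO_j^\lambda.$$
Condition on the process up to time $j$. Put $A=\phi[\nu_{f,0}]/2$, $B=\phi[\nu_{f,1}]/2$ and $\Delta=A-B$. Then $|A|,|B|\le1/2$ and
$$\frac{O_{j+1}}{O_j}=\frac{1+A}{1+B}\le3,\qquad\frac{\Phi_{j+1}}{\Phi_j}=(1+B)\Bigl(1+\frac\Delta{1+B}\Bigr)^\lambda.$$
Let $v$ be the unit vector in the direction of $u[\nu_{f,0}]-u[\nu_{f,1}]$. From $\mathbb E[\phi(x)g]=\sqrt{2/\pi}\,u_x$ and the Cauchy–Schwarz inequality,
$$\mathbb E\Delta^2\ge\bigl(\mathbb E[\Delta\langle g,v\rangle]\bigr)^2\ge\frac{\gamma^2}{2\pi}\ge\frac{\gamma^2}8.$$
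The outcomes $\phi$ and $-\phi$ are equally likely. Name them so that $\Delta\ge0$ for $\phi$. Apply the binomial theorem to $\phi$ and Bernoulli's inequality to $-\phi$. The average of $\Phi_{j+1}/\Phi_j$ over the pair is then at least
$$\frac12\Bigl[1+B+\lambda\Delta+\binom\lambda2\frac{\Delta^2}{1+B}\Bigr]+\frac12\bigl[1-B-\lambda\Delta\bigr]\ge1+\frac{\lambda^2\Delta^2}{12}.$$
The right-hand side has expectation at least $1+100/96>2$. Hence $2^{-j}\Phi_j$ is a submartingale.

*Stopping.* Initially, $p\le O_0\le1/p$ and $\Phi_0\ge p^{\lambda+1}$. Let $\mathcal E$ be the event that $O_j\ge2/p$ for some $j\le J$. Let $\sigma$ be the first such $j$, or $J$ if there is none. Then $O_\sigma\le6/p\le p^{-4}$ and $2^{-\sigma}N_\sigma\le(3/4)^\sigma$. Optional stopping gives
$$p^{\lambda+1}\le\mathbb E[2^{-\sigma}\Phi_\sigma]\le p^{-4\lambda}\bigl(\Pr[\mathcal E]+(3/4)^J\bigr).$$
Therefore $\Pr[\mathcal E]\ge p^{5\lambda+1}-p^{6\lambda}\ge p^{6\lambda}$.

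On $\mathcal E$, the population at time $\sigma$ gives mass at most $p/2$ to $f$, and hence to $h$. The mass of $h$ is $\mu(h)\,w_\sigma[\mu_{h,1}]/w_\sigma[\mu]$. Since $\mu(h)\ge p$,
$$w_\sigma[\mu]-w_\sigma[\mu_{h,1}]\ge w_\sigma[\mu]/2\ge2^{-\sigma-1}.\tag{4}$$

*The embedding.* Up to time $J$, the process has finitely many trajectories $\zeta$. Define
$$\hat u_x=\Bigl(\sqrt{\Pr[\zeta]}\;3^{-j}\,w_j^\zeta(x)\Bigr)_{\zeta,\ 1\le j\le J}.$$
Then $\|\hat u_x\|^2\le\sum_{j\ge1}4^{-j}\le1$. By (G1) and (4),
$$\Gamma_\mu(h|\hat u)\ge\tfrac12\,6^{-J}\sqrt{\Pr[\mathcal E]}\ge\tfrac1{12}\,p^{41\lambda}\ge p^{42\lambda}\ge p^{504/\gamma}.\qquad\square$$

We now prove Theorem 2. Lemma 1 gives $\gamma\ge1/\sqrt{41s}$. If $h=f_1\wedge\dots\wedge f_t$, then some $f_i$ satisfies $1-\mu(f_i)\ge(1-\mu(h))/t$. Part 1 therefore follows from Lemma 8, with $p/t$ in place of $p$, and Lemma 1.

For part 2, fix $\mu$ and let $p=M^{-\gamma/2016}$. It suffices to show that
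$$\gamma_\mu(\mathcal F^{\wedge t})^{-2}=O(tpM).$$
For $p>1/2$, this follows from (G2). Assume $p\le1/2$. Call a record *light* if $\mu(x)<1/(4M)$. The light records have total mass at most $1/4$. Let $h\in\mathcal F^{\wedge t}$ be proper.

If $p\le\mu(h)\le1-tp$, Lemma 8 gives $h$ a gap of at least $M^{-1/4}$. Otherwise $\mu(h^{-1}(b))<tp$ for some $b$, and there are two cases.

- If $\mu_{h,b}$ gives the light records mass at least $1/2$, their indicator function is an embedding with gap at least $1/4$, by (G1).
- If not, at least half of $\mu_{h,b}$ lies on records with $\mu_{h,b}(x)\ge1/(4tpM)$. Then $\|\mu_{h,b}\|^2\ge1/(8tpM)$, and (G2) applies.

By (G3),
$$\gamma_\mu(\mathcal F^{\wedge t})^{-2}\le3\max\{\sqrt M,\,16,\,8tpM\}=O(tpM),$$
because $pM\ge\sqrt M$. This proves Theorem 2.

The order $\sqrt s$ of the exponent in part 1 is also optimal. In Theorem 1 we have $s=O(r^2)$, and the hard conjunctions $R_y$ have mass in $[p,1-p]$ for $p=q/2\ge M^{-O(1/r)}$. For large $r$ they need at least $\sqrt M\ge p^{-\Omega(r)}$ users.

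## 6. PROOF OF THEOREM 3

Take an error-free arrangement for $\mathcal F$, and let $v_y$ be the vector of $f_y^+$. The entry $(W^1-W^0)_{xy}$ has sign $2f_y^+(x)-1$ and absolute value at least 1. Since both matrices are flat,
$$\sum_{x,y}|\langle u_x,v_y\rangle|\le\sum_{x,y}(W^1-W^0)_{xy}\langle u_x,v_y\rangle\le M\,\|W^1-W^0\|\le\delta M^2.$$
Some query thus has average margin at most $\delta$. This proves part 1.

For part 2, let $D_y$ be the distribution of $(x,b)$, where $b$ is a fair bit and $x\sim W^b_y$. Under $D_y$, the label always equals $f_y^+(x)$. Let $D_*$ be uniform on $\mathcal X\times\{0,1\}$. By Lemma 5 and convexity, every embedding $u$ of $\mathcal X\times\{0,1\}$ satisfies
$$\frac1M\sum_y\|u[D_y]-u[D_*]\|^2\le\delta^2.\tag{5}$$
A fixed hypothesis has error $1/2$ under $D_*$. Applying (5) to its error indicator shows that it has error at most $1/4$ under $D_y$ for at most a fraction $16\delta^2\le1/6$ of all $y$.

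Let $\Pi_y$ and $\Pi_*$ be the distributions of a local learner's transcript, including its coins, under $D_y$ and $D_*$. The chain rule gives
$$\mathrm{KL}(\Pi_*\|\Pi_y)=\sum_{i=1}^n\mathbb E_{\Pi_*}\,\mathrm{KL}\bigl(Z_i(D_*)\,\|\,Z_i(D_y)\bigr),$$
where $Z_i$ is the map chosen for user $i$. The distribution $\Pi_*$ does not depend on $y$. By Lemma 1(1) and (5), the average of this divergence over $y$ is at most $9n\varepsilon^2\delta^2$. Pinsker's and Jensen's inequalities now bound the average success probability:
$$\frac23\le\frac16+\sqrt{9n\varepsilon^2\delta^2/2}.$$
Hence $n\ge1/(18\varepsilon^2\delta^2)$.

For an SQ-learner making $k$ queries with values in $[-1,1]$, answer according to $D_*$ whenever the tolerance permits. By (5), each query in the run against $D_*$ excludes at most a fraction $\delta^2/\xi^2$ of all $y$. Thus $2/3\le1/6+k\delta^2/\xi^2$, and $k\ge\xi^2/(2\delta^2)$. Since $\delta\le M^{-1/2+O(1/r)}$, Theorem 3 follows. □

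## 7. CONCLUSIONS

A class can have useful randomized response schemes of constant sample size for every known population, while the conjunctions of two of its queries need $M^{1-\eta}$ users, for any fixed $\eta>0$. Corollary 1 shows that the constant required for this is of order $1/\eta^2$. The same classes have nearly minimal error-free margin and are hard to learn locally when the population is unknown.

Our classes are obtained probabilistically, and we make no claim of computational efficiency. We also do not know whether the terms $C/r$ in Theorem 3 have the optimal order, as the corresponding term in Theorem 1 does.

## APPENDIX

## A. PROOF OF LEMMA 1

For part 1, let $\pi$ be the distribution of $Z(x_0)$ for some fixed record $x_0$. Each $Z(x)$ has a density $\rho_x$ with respect to $\pi$, with values in $[e^{-\varepsilon},e^\varepsilon]$. The functions $u_x=(\rho_x-1)/(e^\varepsilon-1)$ have norm at most 1 in $L^2(\pi)$ and span a finite-dimensional space, so they form an embedding. Bounding the KL-divergence by the $\chi^2$-divergence gives
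$$\mathrm{KL}(Z(P)\|Z(Q))\le\int\frac{(\rho[P]-\rho[Q])^2}{\rho[Q]}\,d\pi\le e^\varepsilon(e^\varepsilon-1)^2\,\|u[P]-u[Q]\|^2.$$
For $\varepsilon\le1$, the leading factor is at most $9\varepsilon^2$.

For part 2, weak usefulness forces a total variation distance of at least $1/3$ between the outputs for $\omega=0$ and $\omega=1$. By Pinsker's inequality and part 1,
$$2/9\le9n\varepsilon^2\,\Gamma_\mu(f|u)^2$$
for every proper $f$. Some proper $f$ has gap at most $\gamma$, and the claim follows.

For part 3, take an optimal embedding by unit vectors, and let $\theta=\tanh(\varepsilon/2)\ge\varepsilon/3$. Let $Z(x)$ have density $1+\theta\operatorname{sign}\langle z,u_x\rangle$ with respect to the standard Gaussian measure. The ratio of two such densities is at most $(1+\theta)/(1-\theta)=e^\varepsilon$, and
$$\mathbb EZ(x)=\theta\sqrt{2/\pi}\,u_x.$$
Given $f$, let $v$ be the unit vector in the direction of $u[\mu_{f,1}]-u[\mu_{f,0}]$. From the messages $z_1,\dots,z_n$, compute the estimator of [1] in the form
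$$\hat\omega=\frac1{\Gamma_\mu(f|u)}\left(\frac1{n\theta\sqrt{2/\pi}}\sum_{i=1}^n\langle z_i,v\rangle-\langle u[\mu_{f,0}],v\rangle\right).$$
Then $\mathbb E\hat\omega=\omega$. The variables $\langle z_i,v\rangle$ are independent, and their tails are at most twice the standard Gaussian tails. Hoeffding's inequality for sub-Gaussian variables [19] gives
$$\Pr[|\hat\omega-\omega|>\alpha]\le2\exp(-cn\alpha^2\varepsilon^2\gamma^2)$$
for a constant $c>0$. □
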